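\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\one}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}

\title{Sharpness of the Identified Set in the Hyper-Rectangle Model: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study revisits the main theorem of Tian (2025), which asserts that a set defined by leading-term constraints is sharp for marginal treatment responses when treatments are ranked. The theorem is false as stated, as an explicit example with three thresholds shows. It becomes true for every selection rule if the treatments not under study are ranked only in the averaged sense that the original argument checks. I give a short proof of this version that uses no derivatives. The same proof yields the original statement when all responses are identified jointly. For an arbitrary group of treatments and a regular density of heterogeneity, I also determine exactly the selection rules for which the original statement always holds.
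\end{abstract}

\section{Introduction}\label{sec:intro}

Many programs sort their participants into several treatments by means of several criteria. In the hyper-rectangle model of \citet{lee2018}, each criterion compares an unobserved characteristic with a threshold that instruments can move. For some treatments, this variation reveals only certain averages of the marginal treatment response. The researcher then needs to know which response functions remain possible.

\citet{tian2025} addresses this question under the assumption that the responses are ranked across treatments. The proposed identified set consists of the functions that reproduce the revealed averages of their own treatment and are correctly ordered against the revealed averages of the others. Theorem 4.1 of that paper asserts that this set is sharp, and Theorem 4.2 asserts the same for any group of treatments. I know of no other proof than the one given there.

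This paper simplifies that proof and corrects the statement. \emph{The two theorems cannot be proved at their stated strength, because they are false.} The original argument checks the ranking only between averages, whereas the assumption ranks the responses at each value of the heterogeneity. Example \ref{ex:failure} shows that the difference matters.

The literature on marginal treatment responses builds on \citet{heckman2005}, and the ranking is a conditional-mean form of the monotone treatment response assumption of \citet{manski1997}. For binary treatments, \citet{mogstad2018} derive bounds that exhaust the observed conditional means, and \citet{marx2020} shows that outcome distributions carry further information. For multiple treatments, \citet{kamat2023} impose moment conditions and shape restrictions on all responses at once and then take the image of the resulting set. Equation \eqref{eq:projection} below has the same form. The identification of averaged responses is due to \citet[Theorems 3.1 and A.1]{lee2018} and, for general leading terms, to \citet{tian2025}. Both use differentiation.

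The negative results draw on the theory of measures with given marginals. Example \ref{ex:failure} adapts the fact that three consistent two-dimensional marginals need not have a joint distribution \citep{vorobev1962}. The necessity part of Theorem \ref{thm:cover} uses Bonferroni's inequality as an additive test function, a device familiar from the study of sets determined by their projections \citep{fishburn1990}.

The paper makes two contributions. First, Theorem \ref{thm:main} proves sharpness under the averaged ranking for every selection rule and every group of treatments. Setting some thresholds to zero replaces the mixed derivatives and their reintegration. Deterministic potential outcomes replace the randomized construction. The remaining treatments keep their true responses, so nothing has to be constructed for them. Second, Theorem \ref{thm:cover} gives a necessary and sufficient condition on the selection rule for sharpness under the original ranking.

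Section \ref{sec:model} sets out the model, Section \ref{sec:id} presents the results, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix and use no result of \citet{tian2025}.

\section{Hyper-Rectangle Model}\label{sec:model}

\subsection{Model Basics}

The treatment $D$ takes values in $\mathbf T=\{1,\dots,T\}$. The potential outcomes are $Y_1,\dots,Y_T$, and the observed outcome is $Y=\sum_tY_tD_t$, where $D_t=\one\{D=t\}$. The unobserved heterogeneity $V$ has a density $f$ on $\Omega=(0,1)^J$, and $Z$ denotes the instruments. Covariates are held fixed. Given a constant $\bar Y>0$, call a function \emph{admissible} if it maps $\Omega$ continuously into $(0,\bar Y)$.

\begin{assumption}[Independence]\label{as:ind}
The vector $(Y_1,\dots,Y_T,V)$ is independent of $Z$.
\end{assumption}

\begin{assumption}[Admissibility]\label{as:adm}
For each $t$, we have $0<Y_t<\bar Y$, and the marginal treatment response $v\mapsto E[Y_t\mid V=v]$ is admissible.
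\end{assumption}

\citet{tian2025} asks that the set of $T$ responses be locally equicontinuous, which for a finite set amounts to continuity.

\subsection{The Determination of Treatment}

Selection is governed by thresholds $Q(Z)=(Q_1(Z),\dots,Q_J(Z))$ through the indicators $S_j=\one\{V_j<Q_j(Z)\}$, $j\in\mathbf J=\{1,\dots,J\}$.

\begin{assumption}[Full Support]\label{as:supp}
The vector $Q(Z)$ takes values in $\Omega$ and falls in each nonempty open subset of $\Omega$ with positive probability.
\end{assumption}

\begin{assumption}[Selection Rule]\label{as:rule}
The treatment is a function of $(S_1,\dots,S_J)$. This function takes every value in $\mathbf T$ and depends on each of its arguments.
\end{assumption}

\citet{tian2025} states the support condition one coordinate at a time. The identified set in that paper is defined through the density $f$ and the moments at all $q\in\Omega$, so I make both requirements explicit.

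Each $D_t$ is a unique multilinear polynomial in $S_1,\dots,S_J$. Thus $D_t=d_t(V,Q(Z))$, where
\begin{equation}\label{eq:poly}
d_t(v,q)=\sum_{l\subseteq\mathbf J}c^t_l\prod_{j\in l}\one\{v_j<q_j\}.
\end{equation}
The empty set supplies the constant term.

\subsection{Leading Term}

\begin{definition}[Leading Term]
A set $l\subseteq\mathbf J$ is a term of treatment $t$ if $c_l^t\neq0$. The terms of $t$ that are maximal under inclusion are its leading terms, and $L_t$ denotes their collection. The term $\mathbf J$ is said to have full rank.
\end{definition}

For a bounded function $h$ on $\Omega$, write $E_lh$ for the conditional expectation of $h(V)$ given $V_l=(V_j)_{j\in l}$, viewed as a function on $\Omega$. Write $E[h]$ for $E[h(V)]$. Relations between functions are understood almost surely under the distribution of $V$. By iterated expectations, an equality or inequality between $E_lh$ and $E_lh'$ passes to every subset of $l$.

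\section{Identification of Marginal Treatment Response}\label{sec:id}

As in Section 4 of \citet{tian2025}, the selection rule, the function $Q$, the density $f$ and the distribution of $Z$ are given. A \emph{process} is a distribution of $(Y_1,\dots,Y_T,V,Z)$ that agrees with them and satisfies Assumptions \ref{as:ind} and \ref{as:adm}. It is \emph{ranked} if its responses satisfy $m_1\le\dots\le m_T$. Denote the responses of the true process by $\mu_1,\dots,\mu_T$.

\begin{assumption}[Ranked Treatment]\label{as:rank}
The true process is ranked: $\mu_1\le\dots\le\mu_T$.
\end{assumption}

\subsection{The Identified Set}

Fix a nonempty $K\subseteq\mathbf T$. Let $\I_K^0$ be the set of families $(m_k)_{k\in K}$ of admissible functions that are nondecreasing in $k$ and satisfy, for all $k\in K$, $t\in\mathbf T$ and $l\in L_t$,
\begin{equation}\label{eq:set}
E_lm_k\ge E_l\mu_t\quad\text{if }t\le k,
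\qquad
E_lm_k\le E_l\mu_t\quad\text{if }t\ge k.
\end{equation}
For $t=k$ these are equalities. This is the set in Equation (4.10) of \citet{tian2025}, and for $K=\{k\}$ it is the set $\I_k^0$ in Equation (4.9).\footnote{Equation (4.9) there also lists the leading-term equalities of the treatments other than $k$. The true responses satisfy them, and they do not involve $m_k$.}

\begin{definition}[Sharpness]
A process matches the data if it gives the true value of $E[YD_t\mid Q(Z)]$ for every $t$. Let $\I_K^*$ be the set of response families $(m_k)_{k\in K}$ of ranked processes that match the data. The set $\I_K^0$ is sharp if $\I_K^0=\I_K^*$.
\end{definition}

These are the moments matched in Lemma A.2 of \citet{tian2025}. Theorems 4.1 and 4.2 there assert that $\I_K^0$ is always sharp.

\begin{example}[Three Thresholds]\label{ex:failure}
Let $J=3$, $T=4$ and $\bar Y=8$. Let $V$ be uniform on $\Omega$, let $Z$ be an independent standard normal vector in $\mathbb R^3$, and let $Q_j(Z)=\Phi(Z_j)$, with $\Phi$ the standard normal distribution function. Put $x_j=\cos(\pi V_j)$ and specify the treatments as follows.
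\[
\begin{array}{c|l|l|l}
t & D_t & \text{leading terms} & Y_t\\ \hline
1 & S_1S_2(1-S_3) & \{1,2,3\} & 1\\
2 & (1-S_1)(S_2+S_3-S_2S_3) & \{1,2,3\} & 2\\
3 & S_1S_2S_3+(1-S_1)(1-S_2)(1-S_3) & \{1,2\},\{1,3\},\{2,3\} & 5\\
4 & S_1(1-S_2) & \{1,2\} & 6-x_1x_2
\end{array}
\]
The four treatments partition the eight values of $(S_1,S_2,S_3)$, and their responses are smooth and strictly ranked. All the assumptions of this paper and of \citet{tian2025} hold. The rule for treatment 3 is that of Example 3 in \citet{lee2018}.
\end{example}

\begin{proposition}[Failure of Sharpness]\label{prop:failure}
In Example \ref{ex:failure}, the function
\[
m=6-x_1x_2-x_1x_3-x_2x_3
\]
belongs to $\I^0_{\{4\}}$ but not to $\I^*_{\{4\}}$.
\end{proposition}

The reason is that, when all thresholds equal $1/2$, this candidate gives the recipients of treatment 3 a lower mean outcome under treatment 4 than the one they obtain. Allowing a different distribution of $V$ would not help, since $\Pr(D=1\mid Q(Z)=q)=\Pr(V_1<q_1,V_2<q_2,V_3\ge q_3)$ determines that distribution. Requiring a match of the whole distribution of $(Y,D,Z)$ would only shrink $\I^*_{\{4\}}$. The example therefore refutes that reading of sharpness as well.

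\subsection{Sharpness under Averaged Ranking}

Lemma A.2 of \citet{tian2025} imposes the ranking only through inequalities between leading-term averages. The next definition states this requirement as a property of a process.

\begin{definition}[Averaged Ranking]
A process with responses $m_1,\dots,m_T$ is $K$-ranked if $(m_k)_{k\in K}$ is nondecreasing in $k$ and
\begin{equation}\label{eq:avg}
E_lm_s\le E_lm_t\qquad\text{whenever }s<t\text{ and }l\in L_s\cup L_t.
\end{equation}
\end{definition}

\begin{theorem}[Sharpness under Averaged Ranking]\label{thm:main}
Under Assumptions \ref{as:ind}--\ref{as:rank}, for every nonempty $K\subseteq\mathbf T$, the set $\I_K^0$ consists exactly of the response families $(m_k)_{k\in K}$ of $K$-ranked processes that match the data. In particular, $\I^0_{\mathbf T}$ is sharp, and
\begin{equation}\label{eq:projection}
\I_K^*=\bigl\{(m_k)_{k\in K}:(m_1,\dots,m_T)\in\I^0_{\mathbf T}\bigr\}\subseteq\I_K^0.
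\end{equation}
\end{theorem}

Bounds computed from $\I_K^0$ thus remain valid. To obtain the sharp set under Assumption \ref{as:rank}, one keeps all $T$ responses as unknowns, even if only one of them is of interest.

\subsection{Sharpness under Pointwise Ranking}

It remains to decide when the inclusion in \eqref{eq:projection} is an equality. A \emph{block} is a nonempty set $B$ of consecutive treatments that is disjoint from $K$. A treatment is \emph{adjacent} to $B$ if it equals $\min B-1$ or $\max B+1$. Let $U(B)$ be the union of the terms of the treatments in $B$, that is, the set of thresholds they use.

\begin{definition}[Covering]
A treatment covers a set $U\subseteq\mathbf J$ if one of its leading terms contains $U$. The set $K$ satisfies the covering condition if, for every block $B$ and every $k\in K$ adjacent to $B$, some treatment in $B\cup\{k\}$ covers $U(B)$.
\end{definition}

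This condition can be read from the polynomials \eqref{eq:poly}. In Example \ref{ex:failure} with $K=\{4\}$, it fails at $B=\{3\}$.

\begin{assumption}[Regular Density]\label{as:dens}
The density $f$ is positive and continuous on $\Omega$. For each nonempty $l\subsetneq\mathbf J$, the marginal density $f_l(v_l)=\int f(v_l,w)\,dw$ is finite and continuous.
\end{assumption}

The first sentence is Assumption 7 of \citet{tian2025}. The second is an addition, and it follows from the first when $f$ is bounded. Its role is to make the responses constructed in the proof continuous.

\begin{theorem}[Sharpness under Pointwise Ranking]\label{thm:cover}
Let Assumptions \ref{as:supp}, \ref{as:rule} and \ref{as:dens} hold, and fix a nonempty $K\subseteq\mathbf T$. Then $\I_K^0$ is sharp for every ranked true process if and only if $K$ satisfies the covering condition.
\end{theorem}

If no two consecutive treatments both lack a full rank term, then every $K$ satisfies the condition, because $B\cup\{k\}$ contains two consecutive treatments. This includes Example 1 of \citet{tian2025}, where only the first treatment lacks a full rank term.

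\section{Conclusion}\label{sec:conclusion}

The leading-term constraints express exactly what the conditional means and the averaged ranking imply, and this has a short proof without derivatives. They need not exhaust the pointwise ranking, so Theorems 4.1 and 4.2 of \citet{tian2025} require an amendment. For a regular density, the covering condition is the weakest restriction on the selection rule that restores them. Without that condition, the sharp set is obtained by projecting the joint set of all responses. These positive results concern conditional means, and I do not characterize the further restrictions carried by outcome distributions.

\appendix

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:failure}]
The multilinear function $x_1x_2+x_1x_3+x_2x_3$ equals $3$ or $-1$ at each vertex of $[-1,1]^3$. Hence $3\le m\le7$, so $m$ is admissible and exceeds $\mu_1$ and $\mu_2$. The $x_j$ are independent with mean zero, so $E_{\{i,j\}}m=6-x_ix_j$ for $i\ne j$. This exceeds $\mu_3=5$, and for $\{i,j\}=\{1,2\}$ it equals $\mu_4$. Thus $m\in\I^0_{\{4\}}$.

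Suppose a ranked process with $m_4=m$ matches the data. By independence, $E[(m_3-5)\,d_3(\cdot,q)]=0$ for almost every $q$, and by continuity in $q$ for every $q\in\Omega$. At $q=(\frac12,\frac12,\frac12)$, treatment 3 is selected when the three $x_j$ have the same sign. This event has probability $1/4$, and conditionally on it the $|x_j|$ are independent with mean $2/\pi$. Since $m_3\le m$,
\[
0\le E[(m-5)\,d_3(\cdot,q)]=\frac14\Bigl(1-\frac{12}{\pi^2}\Bigr)<0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:match}
Every tuple $(m_1,\dots,m_T)$ of admissible functions is the response tuple of a process. A process with these responses matches the data if and only if
\begin{equation}\label{eq:match}
E_lm_t=E_l\mu_t\qquad\text{for all }t\in\mathbf T\text{ and }l\in L_t.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:match}]
For the first claim, take $Y_t=m_t(V)$. For the second, fix $t$ and put $h=m_t-\mu_t$. By independence and \eqref{eq:poly}, the candidate and true values of $E[YD_t\mid Q(Z)=q]$ differ by
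\[
\Psi(q)=\sum_{l\subseteq\mathbf J}c^t_lH_l(q),
\qquad
H_l(q)=E\bigl[h(V)\,\one\{V_j<q_j\text{ for all }j\in l\}\bigr].
\]
Since $V$ has a density, $\Psi$ is continuous on $[0,1]^J$. By Assumption \ref{as:supp}, the two moments agree if and only if $\Psi\equiv0$ on this closed cube. Also, $H_l\equiv0$ if and only if $E_lh=0$, because a finite signed measure is determined by its distribution function.

If \eqref{eq:match} holds, then $E_lh=0$ for every term $l$ of $t$, since each term lies in a leading term. Hence $\Psi\equiv0$. Conversely, suppose $\Psi\equiv0$. Setting $q_j=0$ for all $j\notin l$ gives $\sum_{l'\subseteq l}c^t_{l'}H_{l'}\equiv0$. Induction on $|l|$ yields $c^t_lH_l\equiv0$ for every $l$, and \eqref{eq:match} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For a $K$-ranked process that matches the data, substituting \eqref{eq:match} into \eqref{eq:avg} gives \eqref{eq:set} for $t\ne k$. The case $t=k$ is \eqref{eq:match} itself.

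Conversely, take $(m_k)_{k\in K}\in\I_K^0$ and put $m_t=\mu_t$ for $t\notin K$. By Lemma \ref{lem:match}, these are the responses of a process that matches the data. Inequality \eqref{eq:avg} holds for two treatments both inside or both outside $K$, since their responses are ordered pointwise. For a pair $k\in K$, $t\notin K$, it is \eqref{eq:set} if $l\in L_t$. If $l\in L_k$, it follows from $E_lm_k=E_l\mu_k$ and Assumption \ref{as:rank}. The process is therefore $K$-ranked.

Finally, a process is $\mathbf T$-ranked exactly when it is ranked, and it is then $K$-ranked for every $K$. This gives $\I^0_{\mathbf T}=\I^*_{\mathbf T}$ and \eqref{eq:projection}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cover}]
Use the version of $E_lh$ obtained by integrating against the conditional density $f(v_l,\cdot)/f_l(v_l)$, with $E_{\mathbf J}h=h$ and $E_\varnothing h=E[h]$. If probability densities converge pointwise to a probability density, they converge in $L^1$ \citep{scheffe1947}. Assumption \ref{as:dens} and dominated convergence therefore make $E_lh$ continuous whenever $h$ is bounded and continuous. Since $f>0$, almost sure weak inequalities between continuous functions hold everywhere.

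\medskip
\noindent\emph{Sufficiency.} By \eqref{eq:projection}, it is enough to show $\I_K^0\subseteq\I_K^*$. I use induction on $T-|K|$, the case $K=\mathbf T$ being Theorem \ref{thm:main}. Take $(m_k)_{k\in K}\in\I_K^0$, and put $m_0=\mu_0=0$ and $m_{T+1}=\mu_{T+1}=\bar Y$. Let $B=\{a+1,\dots,b-1\}$ be a maximal block, and let $U=U(B)$. If some member of $B$ covers $U$, let $N$ consist of one such member. Otherwise let $N=B$. In both cases,
\begin{equation}\label{eq:between}
E_Um_a\le E_U\mu_t\le E_Um_b\qquad\text{for }t\in N.
\end{equation}
In the first case this follows from \eqref{eq:set} and $0<\mu_t<\bar Y$. In the second, each of $a,b$ that lies in $K$ must cover $U$. Then $E_Um_a=E_U\mu_a$ and $E_Um_b=E_U\mu_b$, and the ranking of the true responses gives \eqref{eq:between}.

For $t\in N$, define
\[
m_t=m_a+\lambda_t(m_b-m_a),
\qquad
\lambda_t=\frac{E_U(\mu_t-m_a)}{E_U(m_b-m_a)},
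\]
with $0/0=0$. The weight $\lambda_t$ lies in $[0,1]$ by \eqref{eq:between}, depends only on $v_U$, and is nondecreasing in $t$. Hence $(m_k)_{k\in K\cup N}$ is nondecreasing, and $E_Um_t=E_U\mu_t$ for $t\in N$.

Each new $m_t$ is admissible. It is continuous wherever the denominator is positive. If the denominator vanishes at $v$, then $m_a(v)=m_b(v)$, because $m_b-m_a$ is continuous and nonnegative and $f>0$. Continuity at $v$ then follows from $m_a\le m_t\le m_b$. The bounds $0<m_t<\bar Y$ hold because at least one of $a,b$ lies in $K$, while $\lambda_t>0$ if $a=0$ and $\lambda_t<1$ if $b=T+1$.

Next, I check \eqref{eq:set} for a new $m_t$ against a treatment $s$ and a term $l\in L_s$. If $s\in B$, then $l\subseteq U$, so $E_lm_t=E_l\mu_t$ and the true ranking applies. If $s\le a$, then $E_lm_t\ge E_lm_a\ge E_l\mu_s$. The case $s\ge b$ is symmetric. The enlarged family thus lies in $\I^0_{K\cup N}$.

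Finally, $K\cup N$ satisfies the covering condition. Its blocks are also blocks for $K$, so only those adjacent to a new member $t$ need attention. Such a block occurs only in the first case. It lies inside $B$, and $t$ covers $U$. The induction hypothesis now places the enlarged family in $\I^*_{K\cup N}$, so the original family lies in $\I_K^*$.

\medskip
\noindent\emph{Necessity.} Suppose the condition fails at $B$ and $k$, and put $U=U(B)$. After replacing each $Y_t$ by $\bar Y-Y_t$ and reversing the labels if necessary, we may assume $k=\max B+1$. Rescale so that $\bar Y=4$. Let $A=\{v\in\Omega:v_j<1/2\text{ for all }j\in U\}$.

Choose a nonzero continuous function $\psi$ with compact support in $(0,1)$, such that $\psi(1-x)=-\psi(x)$ and $\psi\ge0$ on $(0,1/2)$. Define
\[
\chi(v)=\frac{\delta}{f(v)}\prod_{j\in U}\psi(v_j)\prod_{j\notin U}|\psi(v_j)|,
\]
with $\delta>0$ small enough that $|\chi|\le1$. Then $\gamma=E[\chi\one_A]$ is positive. Moreover, $E_l\chi=0$ whenever $U\not\subseteq l$, as one sees by integrating over a coordinate in $U\setminus l$.

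For $0<\varepsilon<1$, let $u_\varepsilon(v)=\max\{\varepsilon,\,2-\operatorname{dist}(v,A)/\varepsilon\}$. Take the ranked true process with responses
\[
\mu_t=\varepsilon\ \ (t<\min B),\qquad
\mu_t=u_\varepsilon\ \ (t\in B),\qquad
\mu_k=2,\qquad
\mu_t=3\ \ (t>k).
\]
Put $m_k=2-\chi$, and $m_t=\mu_t$ for the other $t\in K$. No treatment in $B\cup\{k\}$ covers $U$, so $E_lm_k=2$ for all their leading terms. The comparisons of $m_k$ with the remaining treatments hold pointwise, since $1\le m_k\le3$. This family therefore belongs to $\I_K^0$.

Suppose it extends to the responses $m_1\le\dots\le m_T$ of a process that matches the data. Every treatment has a leading term, so Lemma \ref{lem:match} gives $E[m_t]=E[u_\varepsilon]$ for all $t\in B$. Ordered functions with equal means coincide, so these $m_t$ equal a single function $w$ with $0<w\le m_k$. Each $j\in U$ lies in a leading term of a member of $B$, so the lemma also gives $E_{\{j\}}w=E_{\{j\}}u_\varepsilon$.

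The function $\varphi(v)=1-\sum_{j\in U}\one\{v_j\ge1/2\}$ is additive in the coordinates in $U$. It equals one on $A$ and is nonpositive elsewhere. Consequently,
\[
E[\varphi u_\varepsilon]=E[\varphi w]\le E[\one_Aw]\le E[\one_Am_k]=2\Pr(V\in A)-\gamma.
\]
As $\varepsilon\to0$, we have $u_\varepsilon\to2\cdot\one_A$ boundedly and almost everywhere, so the left side tends to $2\Pr(V\in A)$. Since $\gamma$ does not depend on $\varepsilon$, the inequality fails for small $\varepsilon$. For such a true process, $\I_K^0$ is not sharp.
\end{proof}

\end{document}
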